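# Lower bounds on the number of sampling times in aggregate data problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Aggregate data problems, Tikhonov regularization, Identifiability, Takens' theorem, Borsuk–Ulam theorem

## Abstract

When each member of an ensemble of dynamical systems can be measured only once, the data are unlabeled snapshots of an output. Villalón, Yang and Sing Long analyzed Tikhonov regularization for aggregate data and observed that the estimated density may fail to concentrate on the true initial condition. We study how far better observations can remedy this. Consider a population with at most $k$ distinct initial conditions in $\mathbb R^d$, $d\ge2$, and a scalar output sampled at $m$ times. If $m\le 2d-1$, then for every smooth system and every $C^1$ output, every ball contains two different populations of $2d+2$ individuals with identical snapshots. For analytic systems satisfying an aperiodicity condition, almost every output and even $k$, the same failure occurs with $k$ individuals as soon as $k(2d-m)\ge d+2$. For the same systems and outputs, if $k(2d-m)\le d-1$, the Tikhonov density computed from $2k$ moments per snapshot concentrates on every population that avoids a closed null set. For even $k$, this determines the number of sampling times, about $(2-1/k)d$, to within one.

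## 1. Introduction

Many experiments destroy the individual that they measure. One then knows the distribution of an output over a population at several times, but not which values belong to the same trajectory. Estimating the distribution of initial conditions from such measurements is an *aggregate data problem* [2]. Building on [3], Villalón, Yang and Sing Long [1] study the estimate obtained by Tikhonov regularization on moment constraints. They prove that the optimal density is the positive part of an affine function of the *quantities of interest* (QoIs). In [1, Section 6.1] they test whether it concentrates on an atomic distribution, and find that with linear QoIs it does not concentrate on an interior point. They leave open how the dynamics, the observations and the support together determine what can be recovered.

Higher moments of the same measurements are free, whereas each new sampling time requires a new cohort. The natural question is therefore how many sampling times are needed.

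For a single individual the answer is classical. Generically $2d+1$ samples determine a state in $\mathbb R^d$ [4,5]. With fewer samples, the ambiguous states form a set of dimension at most $2d-m$ [6], and $d+1$ samples suffice almost everywhere [7]. The extension to measures in [8] uses the joint law of the samples, which snapshots do not provide.

For populations, the linear case is a problem in discrete tomography [9]. Two individuals already require $2d-1$ projections, as in real phase retrieval [10], and $k$ individuals require at least of order $d\log k$ [11,12]. At the other extreme, Kolmogorov's superposition theorem [13] gives $2d+1$ continuous functions whose distributions determine every measure. They are not smooth and do not come from a given system. Sternfeld's matching lower bound [14] concerns the stronger property of representing all continuous functions. The bounds in [15] count moments rather than snapshots. To our knowledge, the number of snapshots needed for nonlinear smooth outputs was not known.

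### 1.1. Contributions

Let $\Omega\subset\mathbb R^d$ be a convex body, $U:\Omega\to\mathbb R^q$ the QoIs, and $y$ an estimate of their expected value. With the Lebesgue reference measure and the quadratic loss, the method of [1] solves

$$
\min_{\rho\ge0,\ \int_\Omega\rho=1}\quad \frac\lambda2\int_\Omega\rho^2\,dx+\frac12\Big\|\int_\Omega U\rho\,dx-y\Big\|_2^2 . \tag{1}
$$

We write $\Pi_{\lambda,y}$ for the measure with the optimal density. Our results, for $d\ge2$ and $m$ snapshots of a scalar output, are the following.

(i) **A lower bound for every output.** For any smooth system and $C^1$ output, $2d-1$ snapshots fail to distinguish some populations of $2d+2$ individuals, however small the support (Theorem 1).

(ii) **The threshold for $k$ individuals.** Under the analyticity and aperiodicity conditions of Assumption 1, for almost every output and even $k$, identification fails in every ball if $k(2d-m)\ge d+2$ (Theorem 2). It succeeds outside a closed null set if $k(2d-m)\le d-1$ (Theorem 3).

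(iii) **The rate of concentration.** In the successful regime, for interior atoms and under a rank condition, the error of (1) at noise level $\delta$ has order $\lambda^{1/(d+4)}+\delta^{1/2}$. No choice of $C^2$ QoIs improves this order (Theorem 4).

### 1.2. Organization

Section 2 describes the model. Section 3 contains the lower bounds, and Section 4 the matching upper bound. Section 5 returns to Tikhonov regularization. Section 6 discusses the limits of the results. The proofs are in the appendices.

## 2. Populations and their snapshots

### 2.1. The model

Consider a smooth system $\dot x=f(t,x)$ and times $0\le t_1<\dots<t_m$ up to which all trajectories starting in $\Omega$ exist. Let $F_j$ map an initial condition to the state at time $t_j$. It is a diffeomorphism from an open neighborhood of $\Omega$ onto its image. For an output $g:\mathbb R^d\to\mathbb R$, set

$$
\phi_j=g\circ F_j,\qquad \Phi=(\phi_1,\dots,\phi_m).
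$$

The $j$-th *snapshot* of a probability measure $\Pi$ is the law of $\phi_j$ under $\Pi$. A *$k$-population* is a probability measure on $\Omega$ supported on at most $k$ points. Two different $k$-point sets are *twins of size $k$* if their uniform measures have the same $m$ snapshots. Adding a common point to twins gives twins of the next size.

Twins give the same expected value to every QoI of the form $G(\phi_j)$. Hence no method based on the snapshots can recover both. Our positive results use only the $2km$ QoIs

$$
U=\big(\phi_j^{\,a}\big)_{1\le j\le m,\ 1\le a\le 2k}. \tag{2}
$$

### 2.2. Generic outputs

Theorems 2 and 3 require the following.

**Assumption 1.** The convex body $\Omega$ is semialgebraic, $f$ is real analytic, and the set

$$
P=\{x\in\Omega:\ F_j(x)=F_l(x)\text{ for some }j\ne l\}
$$

is finite.

For an autonomous system, the last condition holds if $\Omega$ contains finitely many equilibria and meets no periodic orbit whose period divides some $t_j-t_l$ with $j\neq l$.

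Fix any real analytic $g_0:\mathbb R^d\to\mathbb R$ and any $\varepsilon>0$. We say that a property holds for *almost every output* if it holds almost surely for

$$
g(x)=g_0(x)+\sum_{\alpha\in\mathbb N_0^d}c_\alpha\frac{x^\alpha}{\alpha!},
$$

where the $c_\alpha$ are independent and uniform on $[-\varepsilon,\varepsilon]$. The series defines an entire function.

## 3. Lower bounds

### 3.1. From collisions to twins

Two individuals *collide* at time $t_j$ if their outputs agree. Near a collision, the snapshot records the sum of the two outputs but loses the sign of their difference. We exploit many collisions at once.

A *matching* is a set of disjoint pairs in $\{1,\dots,k\}$. Given linear forms $\ell_1,\dots,\ell_m$ on $\mathbb R^d$, we call matchings $M_1,\dots,M_m$ *admissible* if:

- **(a)** the total number of pairs $e=\sum_j|M_j|$ is at least $k(m-d)+1$;
- **(b)** the $e$ equations $\ell_j(v_a)=\ell_j(v_b)$, for $\{a,b\}\in M_j$, in the unknowns $v_1,\dots,v_k\in\mathbb R^d$ are linearly independent;
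- **(c)** these equations have a solution with $v_1,\dots,v_k$ distinct.

Let $\pi_j$ be the permutation that exchanges the members of each pair in $M_j$. The next statement is proved in Appendix A.1.

**Proposition 1.** *Let $\phi_1,\dots,\phi_m$ be $C^1$ near $z\in\mathbb R^d$, and let $M_1,\dots,M_m$ be admissible for their differentials at $z$. Then every neighborhood of $z$ contains twins $\{x_1,\dots,x_k\}$ and $\{x'_1,\dots,x'_k\}$ such that*

$$
\phi_j(x_a)=\phi_j(x'_{\pi_j(a)})\quad\text{for all } j,a. \tag{3}
$$

For example, let $d=2$ and let the differentials be $\xi$, $\eta$ and $\eta-\xi$. The four corners of the unit square have two collisions for $\xi$, two for $\eta$ and one for $\eta-\xi$. These five collisions are admissible, so twins of size four exist whatever the higher-order terms are.

The proof uses the Borsuk–Ulam theorem. A related use of equivariant topology to force four-point configurations appears in [16].

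### 3.2. Arbitrary outputs

Our first bound needs no genericity. It also allows a different output at each time. Its proof is in Appendix A.2.

**Theorem 1.** *Let $d\ge2$, let $k$ be even, and suppose that*

$$
(k+2)(2d-m)\ge 2d+4 .
$$

*For any $C^1$ functions $\phi_1,\dots,\phi_m$ on an open ball in $\mathbb R^d$, the ball contains twins of size $k$. In particular, if $m\le 2d-1$, it contains twins of size $2d+2$.*

### 3.3. Generic outputs

For generic differentials, collisions can be arranged more efficiently. When $2d-m$ is small compared with $d$, this roughly halves the size of the twins. The construction is given in Appendix A.3, and the theorem is deduced in Appendix A.4.

**Proposition 2.** *Let $2\le d\le m\le 2d-1$, and let $k$ be the least even integer with $k(2d-m)\ge d+2$. There are matchings of $\{1,\dots,k\}$ and a non-zero polynomial $Q$ such that the matchings are admissible whenever $Q(\ell_1,\dots,\ell_m)\ne0$.*

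**Theorem 2.** *Suppose that Assumption 1 holds, $d\ge2$, $k$ is even, and*

$$
k(2d-m)\ge d+2 .
$$

*Then, for almost every output, every open ball in $\Omega$ contains twins of size $k$.*

## 4. A matching upper bound

The following result extends the self-intersection bound of [6] from one individual to $k$. Its proof, in Appendix B, combines a dimension count with a sum of squares of the kind used by Kalai and Wigderson [17] for linear projections.

**Theorem 3.** *Suppose that Assumption 1 holds and $m\ge d+1$. For almost every output and every $k\geq1$ there is a closed set $E_k\subset\Omega$ with the following properties.*

1. *If a $k$-population has no atom in $E_k$, then no other probability measure on $\Omega$ gives the same expected values to the QoIs (2).*
2. *The set $E_k$ is empty if $m\ge 2d+1$, finite if $m=2d$, and of Hausdorff dimension at most $k(2d-m)$ if $m<2d$.*

*In particular, $E_k$ is null and nowhere dense if $k(2d-m)\le d-1$.*

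To combine the bounds, fix $2d$ times satisfying Assumption 1. Let $m_k$ be the least $m$ for which there is an open ball in $\Omega$ such that the first $m$ snapshots distinguish all $k$-populations supported in that ball.

**Corollary 1.** *Let $d\geq2$. For almost every output and every even $k$,*

$$
2d-\Big\lfloor\frac{d+1}{k}\Big\rfloor\ \le\ m_k\ \le\ 2d-\Big\lfloor\frac{d-1}{k}\Big\rfloor .
$$

*The two sides differ by at most one, and agree unless $k$ divides $d$ or $d+1$.*

Indeed, Theorem 2 forces $k(2d-m_k)\le d+1$, and Theorem 3 applies when $m$ equals the right-hand side. For instance, when $d=98$, two individuals need 147 or 148 snapshots, four need exactly 172, and one hundred or more need exactly 196.

## 5. Consequences for Tikhonov regularization

### 5.1. The rate of concentration

For a population $\Pi_0$, let $\bar u_0=\int U\,d\Pi_0$ and

$$
\operatorname{err}(\lambda,\delta)=\sup_{\|y-\bar u_0\|_2\le\delta}W_1(\Pi_{\lambda,y},\Pi_0),
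$$

where $W_1$ is the Wasserstein distance. The proof of the next theorem, in Appendix C, uses two known techniques: certificates with quadratic growth, as in [18], and comparison with smoothed atoms, as in [19].

**Theorem 4.** *Let $\Pi_0$ be a $k$-population.*

1. *In the setting of Theorem 3, with the QoIs (2), if $\Pi_0$ has no atom in $E_k$, then $\operatorname{err}(\lambda,\delta)\to0$ as $\lambda,\delta\to0$.*
2. *If in addition the atoms are interior to $\Omega$ and $D\Phi$ has rank $d$ on $\Omega$, then $\operatorname{err}(\lambda,\delta)\le C(\lambda^{1/(d+4)}+\delta^{1/2})$.*
3. *For any finite family of $C^2$ QoIs, if the atoms are interior to $\Omega$, then $\operatorname{err}(\lambda,\delta)\ge c(\lambda^{1/(d+4)}+\delta^{1/2})$.*

*The bounds hold for all sufficiently small $\lambda>0$ and $\delta\geq0$. The positive constants depend on $\Omega$, $U$ and $\Pi_0$.*

### 5.2. A linear oscillator

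Consider the damped oscillator of [1, Section 6.1] on a disk or a square. The eigenvalues of its matrix have negative real part, so $P\subset\{0\}$ for any distinct times. With a linear output, no fixed number of times identifies all finite populations [11].

Now perturb the output as in Section 2.2, by an arbitrarily small amount. Almost surely, five times make (1) concentrate on every finite population, provided that $2k$ moments per time are used for $k$ atoms. Four times do the same for all $k$-populations outside a finite set of initial conditions. With three times, every disk contains twins of size four. Moreover, no $C^1$ output avoids twins of size six with three times.

## 6. Discussion

The lower bounds concern the worst case. They give indistinguishable populations in every ball, but they do not say that a randomly drawn population has a twin. They apply to scalar snapshots: measuring several outputs jointly on each individual provides more information and is not covered.

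The upper bound concerns identifiability, and the constants in Theorem 4 are not uniform over populations or outputs. Assumption 1 also excludes supports containing a continuum of equilibria, which can arise when parameters are appended to the state. Theorem 1 has no such restriction.

Three gaps remain. For even $k$, we do not decide the cases $k(2d-m)\in\{d,d+1\}$. For odd $k\ge3$, our lower bound is only the one inherited from $k-1$. Finally, we do not know whether the conclusion of Theorem 2 holds for every $C^1$ output, except when $k=2$, where its hypothesis on $m$ coincides with that of Theorem 1.

## 7. Conclusion

The lack of concentration observed in [1] can be removed by using higher moments of a generic nonlinear output. Under Assumption 1, $2d+1$ sampling times then suffice for populations of any finite size. For $d\geq2$ and smooth outputs, no choice of moments, support or regularizer reduces this number below $2d$. For generic outputs and an even number $k$ of individuals, the number of times needed outside a closed null set is about $(2-1/k)d$.

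## Appendix A. Proofs of the results in Section 3

### A.1. Proof of Proposition 1

For $\mathbf x=(x_1,\dots,x_k)$, let $\Psi^-(\mathbf x)\in\mathbb R^e$ list the differences $\phi_j(x_a)-\phi_j(x_b)$ for $\{a,b\}\in M_j$, $a<b$. Let $\Psi^+(\mathbf x)\in\mathbb R^{km-e}$ list the corresponding sums, together with the values $\phi_j(x_a)$ for the indices $a$ left unmatched by $M_j$.

The map $\Psi^-$ vanishes at $(z,\dots,z)$, and by (b) it is a submersion there. Its zero set is therefore locally a $C^1$ manifold, whose tangent space is the solution space in (b). Take a curve in this manifold whose initial velocity is the solution in (c). It contains configurations $\mathbf u=(u_1,\dots,u_k)$ of distinct points, arbitrarily close to $z$, at which $\Psi^-$ vanishes and is a submersion.

Choose disjoint balls $B_a\ni u_a$ inside the given neighborhood. By the submersion theorem there is a $C^1$ diffeomorphism $\chi$ from a ball about $0\in\mathbb R^{kd}$ onto an open subset of $B_1\times\dots\times B_k$ such that

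$$
\Psi^-(\chi(p))=(p_1,\dots,p_e).
$$

By (a), $km-e\le kd-1$. The Borsuk–Ulam theorem states that a continuous map $S^{N}\to\mathbb R^{N'}$ with $N'\le N$ identifies two antipodal points. Applying it to $\Psi^+\circ\chi$ on a small sphere gives $p\neq0$ such that $\mathbf x=\chi(p)$ and $\mathbf x'=\chi(-p)$ satisfy

$$
\Psi^+(\mathbf x)=\Psi^+(\mathbf x'),\qquad \Psi^-(\mathbf x)=-\Psi^-(\mathbf x').
$$

These identities are equivalent to (3), so the snapshots agree. Each configuration has exactly one point in each $B_a$, and $\mathbf x\ne\mathbf x'$. Hence the two sets are different. ∎

### A.2. Proof of Theorem 1

Write $k=2n$ and $r=2d-m$. The hypothesis reads $nr\ge d-r+2$, and it implies $r\geq1$. If $m<d$, empty matchings are admissible, so assume $m\ge d$. We pass to smaller open sets whenever convenient.

We use the following reduction. Any group of $s\le d-1$ of the functions has constant rank on some open set. By the rank theorem, its members are locally functions of a $C^1$ submersion $G$ with $s$ components. If we use the same matching for all components of $G$, then (3) for these components implies (3) for the original group. We may therefore replace the group by $G$.

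*Case $r\ge2$.* Split the functions into groups of sizes $d-1$ and $d-r+1$, and replace these by submersions $G_1,G_2$. Use the matchings

$$
\{1,2\},\{3,4\},\dots,\{k-1,k\}\ \text{ for }G_1,\qquad
\{2,3\},\dots,\{k-2,k-1\}\ \text{ for }G_2. \tag{A.1}
$$

Then

$$
e=nm-(d-r+1)=k(m-d)+nr-(d-r+1)\ge k(m-d)+1,
$$

which is (a). Condition (b) holds because the increments $v_{a+1}-v_a$ are independent variables and each $DG_i$ is onto. For (c), choose non-zero $w_i\in\ker DG_i$ with $\langle w_1,w_2\rangle\ge0$, and use the increments $w_1,w_2,w_1,\dots$ Proposition 1 now applies.

*Case $r=1$.* Here $n\ge d+1$. If $D\Phi$ has rank less than $d$ everywhere, the rank theorem gives two points with the same value of $\Phi$, and we add common points. Otherwise we may assume that $\phi_1,\dots,\phi_d$ are coordinates.

Replace the remaining $d-1$ functions by a submersion $G_2$, and let $w_2$ be a continuous vector field spanning $\ker DG_2$. As $d\ge2$, some coordinate field $w_1=\partial/\partial\phi_i$ is independent of $w_2$ on an open set. Let $G_1$ consist of the other $d-1$ coordinates, so that $w_1$ spans $\ker DG_1$.

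If $d\phi_i(w_2)$ vanishes identically, then $\phi_i$ is locally a function of $G_2$. The previous construction, with $r=2$, then applies to $G_1,G_2$.

Otherwise fix a point where $d\phi_i(w_2)\neq0$. Put $\ell=d\phi_i$ and normalize $\ell(w_1)=\ell(w_2)=1$. Use (A.1) for $G_1,G_2$. For $\phi_i$, use $2\lfloor n/2\rfloor\ge d$ disjoint pairs, each consisting of two indices of equal parity. Then

$$
e\ge(k-1)(d-1)+d=k(m-d)+1 .
$$

The equations from (A.1) are independent, and on their solution space $(\ell(v_a))_{a}$ ranges over all of $\mathbb R^k$. Hence (b) holds. For (c), take

$$
v_{2t+1}=t(w_1-w_2),\qquad v_{2t+2}=t(w_1-w_2)+w_1,\qquad 0\le t<n .
$$

These points are distinct and satisfy the equations from (A.1), and $\ell(v_a)$ depends only on the parity of $a$. Proposition 1 completes the proof. ∎

### A.3. Proof of Proposition 2

It suffices to find admissible matchings for one choice of the forms. Indeed, fix an $e\times e$ minor of the system in (b) that is non-zero for this choice. Keeping the remaining unknowns fixed, Cramer's rule extends the solution in (c) to a rational function of the forms. The squared distances between its points are non-zero rational functions. We take $Q$ to be the product of their numerators and the minor.

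Write $r=2d-m$ and $k=2n$. If $k=2$, let $d-1$ of the forms be independent, assign the pair $\{1,2\}$ to each of them, and leave the other matchings empty. Conditions (b) and (c) are clear, and (a) is the inequality $2r\ge d+2$. From now on $n\ge2$.

*The forms.* Use coordinates $\xi_1,\dots,\xi_r,\eta_1,\dots,\eta_{d-r}$ on $\mathbb R^d$. Our $m=r+2(d-r)$ forms are

$$
\xi_i\quad(1\le i\le r),\qquad\quad \eta_l\ \text{ and }\ \eta_l-\xi_{i(l)}\quad(1\le l\le d-r),
$$

with indices $i(l)$ chosen below. We abbreviate $\xi_i(v_a)$ to $\xi_i(a)$, and similarly for $\eta_l$.

*The matchings.* Partition $\{1,\dots,k\}$ into pairs $p_1,\dots,p_n$, and use this matching for every $\xi_i$. Its equations say that $\xi_i$ has a single value $\xi_i(p_t)$ on each pair.

For each $l$, choose an ordering $a_1,\dots,a_k$ of $\{1,\dots,k\}$. Assign the pairs $\{a_{2t-1},a_{2t}\}$, $1\le t\le n$, to $\eta_l$. Assign the pairs $\{a_{2t},a_{2t+1}\}$, $1\le t<n$, to $\eta_l-\xi_{i(l)}$. The resulting $k-1$ equations are

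$$
\eta_l(a_{2t})=\eta_l(a_{2t-1}),\qquad
\eta_l(a_{2t+1})-\eta_l(a_{2t})=\xi_{i(l)}(a_{2t+1})-\xi_{i(l)}(a_{2t}). \tag{A.2}
$$

For any values of the $\xi_i$, they determine $\eta_l$ up to an additive constant.

We may *close* the index $l$ by also assigning $\{a_k,a_1\}$ to $\eta_l-\xi_{i(l)}$. Given (A.2), this adds exactly the equation

$$
\sum_{t=1}^k(-1)^t\,\xi_{i(l)}(a_t)=0. \tag{A.3}
$$

Place both members of $p_t$ in odd positions, both members of $p_{t+1}$ in even positions, and one member of every other pair in each parity. Then (A.3) becomes $\xi_{i(l)}(p_t)=\xi_{i(l)}(p_{t+1})$. A closed index can thus impose any one of the $r(n-1)-1$ independent equations

$$
\xi_i(p_t)=\xi_i(p_{t+1}),\qquad 1\le i\le r,\quad 1\le t<n,\quad (i,t)\ne(1,\lfloor n/2\rfloor). \tag{A.4}
$$

Set $s=\max\{0,\ d-r+1-rn\}$. Then $s\le d-r$, and the hypothesis $2nr\ge d+2$ gives $s\le r(n-1)-1$. Close $s$ indices so that they impose $s$ different equations from (A.4). Call the other indices *open*.

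*Conditions (a) and (b).* The number of pairs is

$$
e=rn+(d-r)(k-1)+s\ \ge\ k(d-r)+1=k(m-d)+1 .
$$

The solution space has dimension $(rn-s)+(d-r)$, which equals $kd-e$. Hence the equations are independent.

*Condition (c).* There are $\min\{d-r,\ rn-1\}$ open indices. By minimality of $k$, we have $(k-2)r\le d+1$. If $n=2$, this gives $d-r\ge(d-1)/2>0$, so at least one index is open. If $n\ge3$, it gives $d-r\ge3r-1\ge2$, so at least two are open.

Let $A=p_1\cup\dots\cup p_{\lfloor n/2\rfloor}$. Take $\xi_1$ to be the indicator of $A$, and $\xi_i=0$ for $i>1$. This satisfies (A.4), and so extends to a solution of the whole system.

The set $A$ has $n$ elements if $n$ is even, and $n-1$ otherwise. For one open index $l$, take $i(l)=1$ and an ordering in which $A$ occupies all the odd positions, except position $1$ when $n$ is odd. By (A.2), up to a constant,

$$
\eta_l(a_{2t-1})=\eta_l(a_{2t})=t .
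$$

Moreover, $\xi_1$ separates $a_{2t-1}$ from $a_{2t}$, unless $t=1$ and $n$ is odd. When $n$ is odd, use a second open index with $i(l)=1$ and the same ordering, except that $a_2$ and $a_4$ are exchanged. Its coordinate separates $a_1$ from $a_2$. The choices for any other open indices are arbitrary. The $k$ points are now distinct. ∎

### A.4. Proof of Theorem 2

If $m<d$, empty matchings are admissible. Otherwise, since twins can be enlarged, we may assume that $k$ is minimal and take $Q$ from Proposition 2.

Fix an interior point $z_0\in\Omega\setminus P$, and condition on the coefficients $c_\alpha$ with $|\alpha|\ge2m$. Polynomials of degree less than $2m$ can have arbitrary gradients at the $m$ distinct points $F_j(z_0)$, and each $DF_j(z_0)$ is invertible. Hence $D\Phi(z_0)$ is a surjective affine function of the remaining coefficients, and $Q(D\Phi(z_0))\ne0$ almost surely.

The analytic function $Q(D\Phi(z))$ is then non-zero on a dense subset of the connected interior of $\Omega$. Proposition 1 applies at each point of this subset. ∎

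## Appendix B. Proof of Theorem 3

We use two standard results.

- *Parametric transversality* [20, Chapter 2]. If a smooth map $H(a,c)$ is a submersion in $c$, then $0$ is a regular value of $H(\cdot,c)$ for almost every $c$.
- *Dimension of subanalytic sets* [21]. A set defined by a first-order formula in polynomials and analytic functions restricted to compact boxes is a finite union of analytic submanifolds. It has the same dimension as its closure, and it is finite if this dimension is zero.

Different individuals may visit the same state at different times, so the $\phi_j$ cannot be perturbed independently. We therefore count visited states.

*Step 1: patterns.* A *transfer map* is a finite composition of maps $F_l^{-1}\circ F_j$, defined on its natural open domain. A *pattern* consists of:

- an integer $c\ge0$;
- maps $z_1,\dots,z_n$ of $\mathbf a=(a_1,\dots,a_c)\in\mathbb R^{cd}$, each of the form $F_j(T(a_i))$ or a constant $F_j(T(p))$, where $T$ is a transfer map and $p\in P$;
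- a partition of $\{1,\dots,n\}$ into $b$ classes.

There are countably many patterns. For a given pattern, let $X$ be the set of $\mathbf a$ for which the points $z_i(\mathbf a)$ are defined and distinct, and $g(z_i(\mathbf a))$ is constant on each class. This imposes $n-b$ equations on an open subset of $\mathbb R^{cd}$.

Polynomials of degree less than $n$ take arbitrary values at $n$ distinct points. The equations are therefore submersive in the coefficients $c_\alpha$ with $|\alpha|<n$. Condition on the other coefficients and apply transversality and Fubini's theorem. The exceptional event is measurable, being the projection of a $\sigma$-compact set. We conclude that, almost surely, every such $X$ is empty or a manifold of dimension $cd-n+b\geq0$. Fix an output with this property.

*Step 2: the pattern of a finite set.* Let $A\subset\Omega$ be finite and non-empty, and put

$$
Z=\bigcup_jF_j(A),\qquad n=|Z|,\qquad b=|g(Z)| .
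$$

Join $x,x'\in A$ when $F_j(x)=F_l(x')$ for some $j,l$. Choose a representative of each connected component, taking it in $P$ whenever possible. Let $a_1,\dots,a_c$ be the representatives outside $P$.

Every point of $A$ is the image of its representative under a transfer map. Thus $Z$, partitioned by the values of $g$, defines a pattern with $(a_1,\dots,a_c)\in X$. Each $a_i$ visits $m$ distinct states, and different components visit disjoint sets of states. Hence $n\ge mc$, and

$$
0\le\dim X=cd-n+b\le b-\frac{m-d}{m}\,n. \tag{B.1}
$$

*Step 3: the exceptional set.* Call a subset of $\Omega$ *thin* if each $\phi_j$ takes at most $k$ values on it. For a finite thin set we have $b\le km$, so (B.1) and $m\geq d+1$ give $|A|\le n\le km^2$. Subsets of thin sets are thin. Therefore every thin set is finite, with at most $km^2$ points.

Call a non-empty thin set $A$ *doubled* if, for every $j$, each value of $\phi_j$ on $A$ is taken at least twice. Since $F_j$ is injective, each value of $g$ on $Z$ is then taken at least twice. So $n\ge2b$, and (B.1) gives

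$$
0\le\dim X\le\frac{b}{m}\,(2d-m).
$$

If $m>2d$, there is no doubled set. If $m\le 2d$, the right-hand side is at most $k(2d-m)$. The union of all doubled sets is then covered by countably many smooth images of manifolds of at most this dimension.

Because doubled sets have at most $km^2$ points, their union is defined by a first-order formula of the kind recalled above. Let $E_k$ be its closure. The second assertion of the theorem follows.

*Step 4: uniqueness.* Let $\Pi_0$ be a $k$-population with support $S$ disjoint from $E_k$. The function

$$
h_S=\sum_{j=1}^m\ \prod_{\tau\in\phi_j(S)}(\phi_j-\tau)^2 \tag{B.2}
$$

is a non-negative affine function of the QoIs (2). Its zero set $\widehat S$ in $\Omega$ contains $S$. It is thin, and hence finite.

Suppose that $\Pi$ has the same moments as $\Pi_0$. Then $\int h_S\,d\Pi=0$, so $\sigma=\Pi-\Pi_0$ is supported on $\widehat S$. On this set, the indicator of each level set of $\phi_j$ is a polynomial in $\phi_j$ of degree less than $k$. Hence $\sigma$ gives mass zero to every level set of every $\phi_j$.

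If $\sigma\ne0$, its support is therefore doubled and lies in $E_k$. But $\sigma$ has total mass zero, so it has a negative atom, which must belong to $S$. This contradicts $S\cap E_k=\emptyset$. ∎

## Appendix C. Proof of Theorem 4

Let $S$ be the support of $\Pi_0$. Let $\rho_r$ be the density obtained by spreading the mass of each $s\in S$ uniformly over $B(s,r)\cap\Omega$, and set $\bar u_r=\int U\rho_r\,dx$. Write $\rho^\star$ for the solution of (1), and $\bar u^\star=\int U\rho^\star dx$. By optimality,

$$
\lambda\|\rho^\star\|_{L^2}^2+\|\bar u^\star-y\|_2^2\le\lambda\|\rho_r\|_{L^2}^2+\|\bar u_r-y\|_2^2 . \tag{C.1}
$$

*Convergence.* Let $\lambda\to0$ and $y\to\bar u_0$ in (C.1), and then let $r\to0$. This shows that $\bar u^\star\to\bar u_0$. By Theorem 3, every weak limit point of $\Pi_{\lambda,y}$ equals $\Pi_0$. As $\Omega$ is compact, the first assertion follows.

From now on the atoms are interior. For small $r$, the symmetry of the balls and Taylor's theorem give

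$$
\|\rho_r\|_{L^2}^2\le Cr^{-d},\qquad \|\bar u_r-\bar u_0\|_2\le Cr^2. \tag{C.2}
$$

*Upper bound.* We first show that every probability measure $\Pi$ on $\Omega$ satisfies

$$
W_1(\Pi,\Pi_0)\le C\Delta^{1/2},\qquad \Delta=\Big\|\int U\,d\Pi-\bar u_0\Big\|_2 . \tag{C.3}
$$

Near a point $z\in\widehat S$, formula (B.2) and the rank condition give

$$
h_S(x)\ge c\|\Phi(x)-\Phi(z)\|_2^2\ge c'\|x-z\|_2^2 .
$$

By compactness, $h_S\ge c\operatorname{dist}(\cdot,\widehat S)^2$ on $\Omega$. Also $\int h_S\,d\Pi\le C\Delta$. Hence the image $\Pi'$ of $\Pi$ under a nearest-point map onto $\widehat S$ satisfies $W_1(\Pi,\Pi')\le C\Delta^{1/2}$. Since $U$ is Lipschitz and $\Delta$ is bounded, the moments of $\Pi'-\Pi_0$ have norm at most $C\Delta^{1/2}$.

The measure $\Pi'-\Pi_0$ lies in the closed finite-dimensional cone of signed measures on $\widehat S$ that have total mass zero and are non-negative outside $S$. No non-zero $\sigma$ in this cone has vanishing moments, since otherwise $\Pi_0+t\sigma$ would contradict Theorem 3 for small $t>0$. By compactness, $\|\sigma\|_{TV}\le C\|\int U\,d\sigma\|_2$ on the cone. This gives $W_1(\Pi',\Pi_0)\le C\Delta^{1/2}$ and proves (C.3).

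Now take $r=\lambda^{1/(d+4)}$, so that $\lambda r^{-d}=r^4$. By (C.1) and (C.2), $\|\bar u^\star-\bar u_0\|_2\le C(r^2+\delta)$. The second assertion follows from (C.3).

*Lower bound.* Suppose that $\|\rho^\star\|^2_{L^2}\le Cr^{-d}$. By the Cauchy–Schwarz inequality, the mass of $\rho^\star$ within distance $\theta r$ of $S$ is at most $C'\theta^{d/2}$. This is at most $1/2$ for a small fixed $\theta$. Therefore

$$
W_1(\Pi_{\lambda,y},\Pi_0)\ge\theta r/2 .
$$

By (C.1) and (C.2), the supposition holds for $y=\bar u_0$ and $r=\lambda^{1/(d+4)}$. If $\delta>0$, it also holds for $y=\bar u_r$ and $r=c\delta^{1/2}$, where $c$ is small enough that $\|\bar u_r-\bar u_0\|_2\le\delta$. Taking the larger of the two bounds proves the third assertion. ∎
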